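# Exact extendibility of permutation mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation mixture is the law of $n$ independent observations from $P_1,\dots,P_n$, listed in a uniformly random order. We ask for the greatest length of an exchangeable sequence whose first $n$ coordinates have exactly this law. When the likelihood ratios between the $P_i$ are bounded by $R$, the answer is $n/\max_{i,j}H^2(P_i,P_j)$, up to factors depending only on $R$, on any standard Borel space. The upper bound needs no assumption on the likelihood ratios. Consequently, an $\varepsilon$-locally private channel with $\varepsilon\le1$ makes every exchangeable sequence of length $n$ extendible to length $\Omega(n/\varepsilon^2)$. Bounded likelihood ratios cannot be dispensed with: a permutation mixture of $\mathcal N(\mu,1)$ and $\mathcal N(-\mu,1)$ containing both admits at most $\mu^{-2}$ further coordinates, for every $n$. For mixtures with two distinct components, we show that $R=3+2\sqrt2$ is the sharp threshold for guaranteeing linearly many further coordinates.

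## 1 Introduction

Let $n$ be even, and let $\vartheta$ be uniform on the vectors in $\{\pm1\}^n$ whose entries sum to zero. This vector is exchangeable, but no coordinate can be appended to it without destroying exchangeability. Now add noise in one of two ways:

- *Binary noise:* flip each entry independently with probability $(1-\rho)/2$, where $0<\rho<1$.
- *Gaussian noise:* observe $\mu\vartheta+Z$, where $\mu>0$ and $Z\sim\mathcal N(0,I_n)$.

Han and Niles-Weed [HNW26a] proved that in both cases the noisy vector is within bounded $\chi^2$ divergence of an i.i.d. vector, uniformly in $n$. An i.i.d. vector can be continued forever. How far can the noisy vector be continued?

Write $\mathsf N$ for the greatest length of an exchangeable sequence whose first $n$ coordinates have the law of the noisy vector. The two examples turn out to behave very differently. For binary noise, our results give

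$$\mathsf N=\Theta(n/\rho^2),\qquad\text{and}\qquad \mathsf N-n=\begin{cases}\Theta_\rho(n)&\text{if }\rho<1/\sqrt2,\\ 0&\text{if }\rho>1/\sqrt2\end{cases}\quad\text{for large }n. \tag{1}$$

For Gaussian noise they give

$$\mathsf N-n\le\mu^{-2}\qquad\text{for every }n. \tag{2}$$

Both are instances of a general model. Let $n\ge2$, and let $P_1,\dots,P_n$ be probability measures on a standard Borel space $\mathcal X$. Their *permutation mixture* is

$$\mathbb P_n=\mathbb E_{\pi\sim\mathrm{Unif}(S_n)}\Big[\bigotimes_{i=1}^nP_{\pi(i)}\Big].$$

There are two reasons to study its extensions.

**Finite de Finetti theorems.** The error in approximating an exchangeable law by a mixture of i.i.d. laws is controlled by the length to which it extends [DF80]. The noisy de Finetti theorem of [HNW26a] shows that noise reduces this error. It is natural to ask whether noise increases the length itself.

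**Sampling from finite populations.** An exchangeable law extends to length $N$ exactly when it describes a sample drawn without replacement from a random population of size $N$. We are therefore asking when a noisy census of a small population has the same law as a noiseless survey of a large one.

**Definition 1.1.**

1. An exchangeable law $\mathbb M$ on $\mathcal X^n$ is *$N$-extendible*, for $N\ge n$, if it is the marginal of an exchangeable law on $\mathcal X^N$. Its *extension length* $\mathsf N(\mathbb M)$ is the supremum of such $N$.
2. The *$H^2$ diameter* of a family $\mathcal P$ is $\mathsf D_{H^2}(\mathcal P)=\sup_{P,Q\in\mathcal P}H^2(P,Q)$.
3. A family $\mathcal P$ is *$R$-bounded* if $P\le RQ$ for all $P,Q\in\mathcal P$.

Our main theorem determines the extension length of every $R$-bounded permutation mixture, up to constants.

**Theorem 1.2.** *Let $\mathsf D=\mathsf D_{H^2}(\{P_1,\dots,P_n\})$.*

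1. *For a universal constant $C$, we have $\mathsf N(\mathbb P_n)\le Cn/\mathsf D$.*
2. *If $\{P_1,\dots,P_n\}$ is $R$-bounded, then $\mathsf N(\mathbb P_n)\ge c_R\,n/\mathsf D$, where $c_R>0$ depends only on $R$.*

Neither bound involves the size of $\mathcal X$, the number of distinct components, or their multiplicities. In particular, for fixed $R$, one copy of $Q$ among $n-1$ copies of $P$ limits the extension length as much as $n/2$ copies do, up to a constant factor. This contrasts with the divergence bounds of [HNW26a, HNW26b], which improve as the exceptional components become rare.

Part 2 yields an exact counterpart of the noisy de Finetti theorem.

**Corollary 1.3.** *Let $(\vartheta_1,\dots,\vartheta_n)$ be exchangeable. Given $\vartheta$, let $X_i\sim P_{\vartheta_i}$ be independent, where the channel $\mathcal P=(P_\theta)_\theta$ is $R$-bounded. Then the law of $(X_1,\dots,X_n)$ has extension length at least $c_R\,n/\mathsf D_{H^2}(\mathcal P)$. For an $\varepsilon$-locally private channel, meaning $R=e^\varepsilon$, with $\varepsilon\le1$, the extension length is $\Omega(n/\varepsilon^2)$.*

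By part 1 of Theorem 1.2, the order $n/\mathsf D_{H^2}(\mathcal P)$ cannot be improved for any channel.

The next result shows that the hypothesis on likelihood ratios is needed. Let $\gamma(Q,P)=\inf\{Q(A)/P(A):P(A)>0\}$, and let $\mathsf{LC}$ denote the Le Cam distance.

**Theorem 1.4.** *Let $P\ne Q$.*

1. *If $P_1=Q$ and $P_2=\dots=P_n=P$, then for a universal constant $C$,*
$$\mathsf N(\mathbb P_n)-n\le C\,\frac{1+n\gamma(Q,P)}{H^2(P,Q)}.$$
2. *If $\gamma(Q,P)=\gamma(P,Q)=0$ and $\{P_1,\dots,P_n\}=\{P,Q\}$, then*
$$\mathsf N(\mathbb P_n)-n\le\frac1{\mathsf{LC}(P,Q)}-1.$$
*For $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(-\mu,1)$, the right side is at most $\mu^{-2}$.*

The lower bound in Theorem 1.2 exceeds $n$ only when $\mathsf D<c_R$. Some restriction of this kind is unavoidable, because there is a phase transition.

**Theorem 1.5.** *Let $R_\star=3+2\sqrt2$.*

1. *Let $\{P_1,\dots,P_n\}$ be $R$-bounded. Suppose that it has at most two elements and $R<R_\star$, or that $R<2$. Then $\mathsf N(\mathbb P_n)\ge n+\lfloor c'_Rn\rfloor$, where $c'_R>0$ depends only on $R$.*
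2. *Let $R>R_\star$. Take $\lceil n/2\rceil$ components equal to $\mathrm{Bern}(\frac R{1+R})$ and the rest equal to $\mathrm{Bern}(\frac1{1+R})$. Then $\mathsf N(\mathbb P_n)=n$ for all sufficiently large $n$.*

For binary noise, $R=(1+\rho)/(1-\rho)$ and $\rho^2\le\mathsf D\le2\rho^2$. Theorems 1.2 and 1.5 therefore give (1), using the trivial bound $\mathsf N\ge n$ when $\rho\ge1/2$. Theorem 1.4 gives (2).

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, and $(m)_k$ and $m^{(k)}$ for the falling and rising factorials. The $k$th elementary symmetric polynomial is $e_k$. We put $\overline P=\frac1n\sum_jP_j$ and $Pf=\int f\,\mathrm dP$. The distances

$$H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2,\qquad \mathsf{LC}(P,Q)=\frac12\int\frac{(\mathrm dP-\mathrm dQ)^2}{\mathrm dP+\mathrm dQ}$$

satisfy $\mathsf{LC}\le H^2\le2\,\mathsf{LC}$. A function on $\mathcal X^N$ has *degree at most $n$* if it is a finite sum of bounded measurable functions, each depending on at most $n$ coordinates.

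### 1.2 Proof techniques

We start from the centered expansion of the likelihood ratio used in [HNW26a], and let its indices range over $N$ coordinates. This gives a symmetric density $F$ with the correct marginal, but $F$ may take negative values. By duality, it is enough to show that $F$ has nonnegative inner product with every nonnegative function $g$ of degree at most $n$.

The proof has two halves. First, a sample reweighted by $g$ looks typical once $(1+\eta)n$ of its coordinates are removed, apart from an event of very small probability. Second, $F$ is positive at every such configuration. The factor $1+\eta$ leaves little room: $g$ can control $n$ coordinates completely, while $2n$ atypical coordinates can make $F$ negative.

For the upper bound, we write $\prod_j(x-P_jf)$ as the expectation of an elementary symmetric polynomial in the extended sample. For even $n$, this expectation is strictly positive outside a short interval, which confines all the roots $P_jf$ at once.

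### 1.3 Related work

Bounds on the divergence between $\mathbb P_n$ and $\overline P^{\otimes n}$ were obtained in [HNW26a] and sharpened in [LH25, HNW26b]. These are approximation results, and (2) shows that they cannot by themselves produce long exact extensions. To our knowledge, the extension length of permutation mixtures has not been studied before.

The general extendibility problem is classical; see [Ald85]. Konstantopoulos and Yuan [KY19] give an abstract necessary and sufficient condition, of which our Lemma 2.2 is a standard variant. They also construct signed extensions. The closest quantitative work is that of Liggett, Steif and Tóth [LST07] on the antiferromagnetic Curie–Weiss model. They find the sharp threshold for $N$-extendibility when $n$ is fixed and $N\to\infty$. They also study when an explicit signed extension is nonnegative, and remark that this analysis allows $n=o(\sqrt N)$. Theorem 1.2 concerns a nonparametric class on arbitrary alphabets, and includes the regime in which $N$ is proportional to $n$.

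Several of our tools are borrowed. The ratio induction in Lemma 3.2 adapts a standard argument for polymer models [GK71, SS05]. Duality combined with concentration of low-degree functions was used by Austrin and Håstad [AH11] to construct $k$-wise independent distributions. Chebyshev's extremal property was applied to permutation mixtures, for a different purpose, in [HNW26b]. Lemma 5.1 is in the spirit of the Maclaurin-type inequalities of [GY14, Tao23].

### 1.4 Organization

Section 2 explains why two direct approaches give the wrong order and sets up the duality. Sections 3 and 4 prove the lower bound in Theorem 1.2, and Section 5 proves the upper bound. Section 6 lists open questions. Theorems 1.4 and 1.5 are proved in Appendix A.

## 2 Failure of direct approaches

As a test case, let $P_2=\dots=P_n$ be uniform on $\{\pm1\}$ and let $P_1$ have mean $\rho\in(0,1/2]$. Theorem 1.2 says that $\mathsf N(\mathbb P_n)=\Theta(n/\rho^2)$.

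### 2.1 The covariance test

An exchangeable sequence of length $N$ satisfies $\mathrm{Cov}(X_1,X_2)\ge-\mathrm{Var}(X_1)/(N-1)$. In the test case the covariance is $-\rho^2/n^2$. This gives only $N\le n^2/\rho^2$, which is too large by a factor of $n$.

### 2.2 A signed extension

For a real matrix $U=(u_{ji})$ with $n$ rows and for $J\subseteq[n]$, define

$$Z_U(J)=\sum_{\sigma}\prod_{j\in J}u_{j\sigma(j)},\qquad F(U)=\sum_{J\subseteq[n]}\frac{(n-|J|)!}{n!}Z_U(J).$$

Here $\sigma$ ranges over the injections from $J$ into the columns, and $Z_U(\emptyset)=1$. Permuting columns or adding zero columns does not change $F(U)$.

Let $\nu$ be a probability measure for which the functions $u_j=\mathrm dP_j/\mathrm d\nu-1$ exist and are bounded. For $x\in\mathcal X^N$, put $U(x)=(u_j(x_i))_{j\in[n],i\in[N]}$ and $F(x)=F(U(x))$.

**Lemma 2.1.** *For $N\ge n$, the signed measure $F\cdot\nu^{\otimes N}$ is exchangeable, and its marginal on $\mathcal X^n$ is $\mathbb P_n$.*

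*Proof.* The function $F$ is symmetric. Since $\nu u_j=0$, integrating out $x_{n+1},\dots,x_N$ removes every term that involves one of these variables. An injection $J\to[n]$ has $(n-|J|)!$ completions to a permutation. The remaining terms therefore sum to $\mathbb E_\pi\prod_j(1+u_j(x_{\pi(j)}))$, which is the density of $\mathbb P_n$. ∎

In the test case, with $\nu$ uniform, $F(x)=1+\frac\rho n\sum_{i\le N}x_i$. This is nonnegative only for $N\le n/\rho$, which has the wrong dependence on $\rho$. The following lemma allows us to ask for less than pointwise positivity.

For $f:\mathcal X^n\to\mathbb R$ and $x\in\mathcal X^N$, let $\mathsf Sf(x)$ be the average of $f(x_{\sigma(1)},\dots,x_{\sigma(n)})$ over all injections $\sigma:[n]\to[N]$.

**Lemma 2.2.** *An exchangeable law $\mathbb M$ on $\mathcal X^n$ is $N$-extendible if and only if $\mathbb Mf\ge0$ for every bounded measurable $f$ with $\mathsf Sf\ge0$.*

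*Proof.* Necessity follows by integrating $\mathsf Sf$ against an extension. For sufficiency, we may assume after a Borel isomorphism that $\mathcal X$ is a compact metric space. The $N$-extendible laws then form a weakly compact convex set. If $\mathbb M$ lies outside it, some continuous $f$ has $\mathbb Mf<0$ and has nonnegative integral under every $N$-extendible law. Applying the latter property to a uniformly random reordering of a fixed $x\in\mathcal X^N$ gives $\mathsf Sf(x)\ge0$. ∎

By Lemma 2.1, $\mathbb P_nf=\int F\cdot\mathsf Sf\,\mathrm d\nu^{\otimes N}$. Hence $\mathbb P_n$ is $N$-extendible provided that

$$\int Fg\,\mathrm d\nu^{\otimes N}\ge0\quad\text{for every probability density }g\text{ of degree at most }n. \tag{3}$$

## 3 Positivity of the signed extension

This section is deterministic. We show that $F(U)$ is positive when $U$ consists of slightly more than $n$ weakly constrained columns, together with a remainder that is small in a suitable norm.

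### 3.1 An integral formula

Split the columns as $U=[U_0\ \ V]$. Sorting injections according to which rows are sent into each block gives

$$F(U)=\sum_{I\cap J=\emptyset}\frac{(n-|I|-|J|)!}{n!}Z_{U_0}(I)Z_V(J). \tag{4}$$

**Lemma 3.1.** *Suppose that $U_0$ has $n+m$ columns, with $m\ge1$. Let $\pi$ be a uniformly random injection from $[n]$ into these columns, and put $w_j=1+u_{j\pi(j)}$. Then*

$$F(U)=\binom{n+m}{m}\mathbb E_\pi\int_0^1mt^{m-1}\Phi_\pi(t)\,\mathrm dt,\qquad \Phi_\pi(t)=\sum_{J\subseteq[n]}\frac{t^{|J|}Z_V(J)}{m^{(|J|)}}\prod_{j\notin J}(w_j-t).$$

*Proof.* Let $i=|I|$ and $k=|J|$. We have $Z_{U_0}(I)=(n+m)_i\,\mathbb E_\pi\prod_{j\in I}u_{j\pi(j)}$, and the beta integral gives

$$\frac{(n-i-k)!\,(n+m)_i}{n!}=\binom{n+m}m\frac m{m^{(k)}}\int_0^1t^{m+k-1}(1-t)^{n-i-k}\,\mathrm dt.$$

Substitute both into (4) and sum over $I\subseteq[n]\setminus J$. ∎

### 3.2 Controlling the remainder

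For a matrix $V=(v_{ji})$ with $n$ rows, define

$$\|V\|_\star=\max\Big\{\max_i\sum_j|v_{ji}|,\ \ \max_j\Big|\sum_iv_{ji}\Big|,\ \ \max_j\Big(n\sum_iv_{ji}^2\Big)^{1/2}\Big\}.$$

The row sums are signed, so this norm benefits from cancellation. This is the source of the improvement from $n/\rho$ to $n/\rho^2$. Multiplying rows by numbers in $[0,1]$ does not increase the norm.

**Lemma 3.2.** *Suppose that $\|V\|_\star\le a$.*

1. *For every $J\subseteq[n]$, we have $|Z_V(J)|\le(2a)^{|J|}$.*
2. *If $m\in[n]$ and $a\le m^2/(16n)$, then $\sum_{J\subseteq[n]}Z_V(J)/m^{(|J|)}\ge e^{-m}$.*

*Proof.* For nonempty $B\subseteq[n]$, let $\kappa_B=(-1)^{|B|-1}(|B|-1)!\sum_i\prod_{j\in B}v_{ji}$. By Möbius inversion on the partition lattice, $Z_V(J)$ is the sum over partitions of $J$ of the product of $\kappa_B$ over the blocks. Thus, for $j\in J$,

$$Z_V(J)=\sum_{B:\,j\in B\subseteq J}\kappa_BZ_V(J\setminus B). \tag{5}$$

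We also have

$$\sum_{B\ni j,\ |B|=k}|\kappa_B|\le a^k\qquad(k\ge1). \tag{6}$$

For $k=1$ this is immediate. For $k\ge2$, the left side is at most

$$\sum_i|v_{ji}|\Big(\sum_{j'}|v_{j'i}|\Big)^{k-1}\le a^{k-2}\sum_{j'}\sum_i|v_{ji}v_{j'i}|\le a^k,$$

by Cauchy–Schwarz. Part 1 follows from (5) and (6) by induction on $|J|$, since $\sum_{k\ge1}2^{-k}=1$.

For part 2, put $G_r(J)=\sum_{I\subseteq J}Z_V(I)/r^{(|I|)}$ and $\epsilon=m/(4n)\le1/4$. We prove by induction on $|J|$ that, for all integers $r\ge m$ and all $j\in J$,

$$G_r(J)>0,\qquad |G_r(J)-G_r(J\setminus j)|\le\epsilon\,G_r(J\setminus j). \tag{7}$$

The base case is $G_r(\emptyset)=1$.

Whenever (7) holds for a set $J$, it has two consequences. The first is $G_r(J\setminus j)\le\frac43G_r(J)$. For the second, the identity $1/r^{(k)}=(1+k/r)/(r+1)^{(k)}$ gives

$$G_r(J)=G_{r+1}(J)+\frac1r\sum_{j\in J}\big(G_{r+1}(J)-G_{r+1}(J\setminus j)\big)\ge\Big(1-\frac{4n\epsilon}{3m}\Big)G_{r+1}(J)=\frac23G_{r+1}(J).$$

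Now assume (7) for all proper subsets of $J$. If $j\in B\subseteq J$ and $|B|=k$, the two consequences give

$$0<G_{r+k}(J\setminus B)\le(3/2)^k(4/3)^{k-1}G_r(J\setminus j)\le2^kG_r(J\setminus j).$$

By (5) and the identity $r^{(k+l)}=r^{(k)}(r+k)^{(l)}$,

$$G_r(J)-G_r(J\setminus j)=\sum_{B:\,j\in B\subseteq J}\frac{\kappa_B}{r^{(|B|)}}G_{r+|B|}(J\setminus B).$$

By (6), this is bounded in absolute value by $G_r(J\setminus j)$ times $\sum_{k\ge1}(2a/m)^k\le4a/m\le\epsilon$. This proves (7). Finally, $G_m([n])\ge(1-\epsilon)^n\ge e^{-m}$. ∎

Part 1 gives a crude bound that holds for every matrix: for $0<s\le1$,

$$|F(U)|\le\sum_{k=0}^n\frac{(2\|U\|_\star)^k}{k!}\le s^{-n}\exp(2s\|U\|_\star). \tag{8}$$

### 3.3 The key inequality

Call an entry $u_{ji}$ *low* if $u_{ji}<-1/3$.

**Proposition 3.3.** *For each $L\ge2$ there are $\eta,\theta\in(0,1)$ with the following property. Let $U$ have $n$ rows and satisfy $1/L\le1+u_{ji}\le L$ for all $j,i$. Suppose that*

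1. *each column has at most $\theta n$ low entries, and*
2. *deleting some set of at most $(1+\eta)n$ columns leaves a matrix $V$ with $\|V\|_\star\le\theta n$.*

*Then $F(U)\ge(8L)^{-n}$.*

*Proof.* Set

$$\alpha=\frac1{4L^2},\quad t_0=\frac1{2L},\quad t_1=\frac\alpha{8L},\quad \eta=\frac{\alpha}{4\log(e/t_1)}\le\frac\alpha8,\quad \xi=\frac\alpha{4\log(2L)}.$$

We will impose finitely many upper bounds on $\theta$, each depending only on $L$. Let $m=\lfloor\eta n\rfloor$ and $a=\theta n$. After adding zero columns, we may write $U=[U_0\ \ V]$, where $U_0$ has exactly $n+m$ columns.

*Case 1: $m=0$.* Here $n<1/\eta$. The terms of (4) with $J=\emptyset$ sum to $\mathbb E_\pi\prod_j(1+u_{j\pi(j)})\ge L^{-n}$. Using $|Z_{U_0}(I)|\le(nL)^{|I|}$ and Lemma 3.2, the other terms have total absolute value at most $(1+nL)^n\big((1+2\theta n)^n-1\big)$. Since $n<1/\eta$, this is at most $L^{-n}/2$ for small $\theta$.

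*Case 2: $m\ge1$.* Here $m\ge\eta n/2$ and $n\ge8/\alpha$. We require $\theta\le\min\{\eta^2/64,\ \eta/(16L^3)\}$, so that

$$a\le\frac{m^2}{16n},\qquad \frac{2a}m\le\frac\alpha L.$$

Fix $\pi$ in Lemma 3.1. Let $W=\prod_jw_j$, and let $q$ be the number of $j$ for which $u_{j\pi(j)}$ is low.

For $0\le t\le t_0$, each ratio $t/(w_j-t)$ lies in $[0,1]$. Apply part 2 of Lemma 3.2 to $V$ with its rows multiplied by these ratios. This gives

$$\Phi_\pi(t)\ge e^{-m}\prod_j(w_j-t)\ge We^{-m-2Ltn}>0.$$

For $t_0\le t\le1$, part 1 of Lemma 3.2 gives

$$|\Phi_\pi(t)|\le\prod_j\Big(|w_j-t|+\frac{2a}m\Big)\le W\prod_j\big(|1-t/w_j|+\alpha\big).$$

Every factor in the last product is at most $L$. If $u_{j\pi(j)}$ is not low, then $2\alpha\le t/w_j\le3/2$, so the factor is at most $1-\alpha$. Hence $|\Phi_\pi(t)|\le We^{-\alpha n}(2L)^q$.

We discard the positive contribution of $[t_1,t_0]$ and use $(t_1/e)^m\ge e^{-\alpha n/4}$ to obtain

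$$\mathcal I_\pi:=\int_0^1mt^{m-1}\Phi_\pi(t)\,\mathrm dt\ge W\big(e^{-\alpha n/2}-e^{-\alpha n}(2L)^q\big).$$

If $q\le\xi n$, it follows that

$$\mathcal I_\pi\ge We^{-\alpha n/2}(1-e^{-\alpha n/4})\ge\tfrac34(2L)^{-n}.$$

For every $\pi$ we have $\mathcal I_\pi\ge-(2L^2)^n$.

It remains to bound the probability that $q>\xi n$. Let $k=\lceil\xi n\rceil$. By hypothesis 1, there are at most $\binom{n+m}k(\theta n)^k$ sets of $k$ low entries in distinct columns of $U_0$. The injection $\pi$ selects a given such set with probability at most $1/(n+m)_k$. Therefore, for small $\theta$,

$$\Pr(q>\xi n)\le\frac{(\theta n)^k}{k!}\le(e\theta/\xi)^{\xi n}\le(16L^3)^{-n}.$$

Thus $\mathbb E_\pi\mathcal I_\pi\ge\frac9{16}(2L)^{-n}-(8L)^{-n}\ge(8L)^{-n}$, and Lemma 3.1 completes the proof. ∎

## 4 The lower bound via low-degree densities

### 4.1 Two concentration inequalities

Let $N\ge n$, and let $g$ be a probability density with respect to $\nu^{\otimes N}$ of degree at most $n$. We write $\mathbb E_g$ and $\Pr_g$ for expectation and probability under $g\cdot\nu^{\otimes N}$.

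We use two facts. First, if $\psi$ is bounded and $\nu\psi=0$, then

$$z\mapsto\mathbb E_g\prod_{i=1}^N(1+z\psi(x_i))\quad\text{is a polynomial of degree at most }n. \tag{9}$$

Indeed, for each summand of $g$, every coordinate that it does not involve integrates to one. Second, Chebyshev's extremal inequality implies that a real polynomial $h$ of degree at most $n$ satisfies

$$|h(y)|\le(2y)^n\max_{[-1,1]}|h|\qquad(y\ge1). \tag{10}$$

**Lemma 4.1.** *If $|\phi|\le1/6$, $N|\nu\phi|\le n$ and $N\nu(\phi^2)\le n/4$, then $\mathbb E_g\exp\big(\sum_i\phi(x_i)\big)\le e^{5n}$.*

*Proof.* Let $\mathcal B$ be the class of functions $\psi$ with $\nu\psi=0$, $|\psi|\le1$ and $N\nu(\psi^2)\le n$. Put

$$M=\sup_{\psi\in\mathcal B}\mathbb E_g\prod_i(1+\psi(x_i))\le2^N.$$

Fix $\psi\in\mathcal B$, and let $h$ be the polynomial in (9). For $|z|\le1/3$, write $(1+z\psi)^2=(1+v)(1+\psi')$, where

$$v=z^2\nu(\psi^2),\qquad \psi'=\frac{2z\psi+z^2\psi^2-v}{1+v}.$$

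Then $\nu\psi'=0$, $|\psi'|\le\frac23+\frac19$, and $\|\psi'\|_{L^2(\nu)}\le(\frac23+\frac19)\|\psi\|_{L^2(\nu)}$. So $\psi'\in\mathcal B$, and Cauchy–Schwarz gives

$$|h(z)|\le(1+v)^{N/2}M^{1/2}\le e^{n/18}M^{1/2}.$$

By (10), $h(1)\le6^ne^{n/18}M^{1/2}$. Taking the supremum over $\psi$ yields $M\le36^ne^{n/9}$.

Now write $e^{\phi-\nu\phi}=b(1+\psi)$, where $b=\nu(e^{\phi-\nu\phi})\in[1,1+\nu(\phi^2)]$. We have $\nu\psi=0$, $|\psi|\le1$ and $\nu(\psi^2)\le e^{2/3}\nu(\phi^2)$, so $\psi\in\mathcal B$. The expectation in the lemma is therefore at most $e^n\cdot e^{n/4}\cdot36^ne^{n/9}\le e^{5n}$. ∎

The next lemma says that $g$ cannot place many more than $n$ coordinates in a rare set.

**Lemma 4.2.** *Suppose that $N\nu(A)\le\lambda n$, where $0<\lambda\le1/2$. Let $K=\#\{i:x_i\in A\}$. Then for every $\eta>0$,*

$$\Pr\nolimits_g\big(K>(1+\eta)n\big)\le\big(4e^2(2\lambda)^\eta\big)^n.$$

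*Proof.* Let $p=\nu(A)\le\lambda$, and define

$$h(z)=\mathbb E_g\Big[z^K\Big(\frac{1-zp}{1-p}\Big)^{N-K}\Big].$$

This is the polynomial (9) for $\psi=(\mathbf 1_A-p)/(1-p)$, evaluated at $z-1$. On $[0,1]$ we have $0\le h\le(1-p)^{-N}\le e^n$. Put $z_*=1/(2\lambda)\ge1$. Applying (10) after mapping $[0,1]$ to $[-1,1]$ gives $h(z_*)\le(4ez_*)^n$.

On the other hand, $z_*p\le1/2$, so $(1-z_*p)^N\ge e^{-2z_*Np}\ge e^{-n}$. Hence

$$h(z_*)\ge e^{-n}z_*^{(1+\eta)n}\Pr\nolimits_g\big(K>(1+\eta)n\big).$$

Comparing the two bounds proves the lemma. ∎

### 4.2 Choice of the reference measure

Assume from now on that $\{P_1,\dots,P_n\}$ is $R$-bounded. Put $L=2R^2$, and take $\eta,\theta$ from Proposition 3.3. The choice $\nu=\overline P$ may produce columns with too many low entries. We avoid this by reducing $\overline P$ where the components disagree substantially.

**Lemma 4.3.** *There is a constant $C_R$ such that, if $\mathsf D\le1/C_R$, one can choose $\nu$ and a measurable set $A_0$ with the following properties.*

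1. *At every $x$, we have $1/L\le1+u_j(x)\le L$ for all $j$, and at most $\theta n$ of the $u_j(x)$ are low.*
2. *For $x\notin A_0$, we have $\sum_j|u_j(x)|\le\theta n$.*
3. *We have $\nu(A_0)\le C_R\mathsf D$ and $\nu(u_j^2)\le C_R\mathsf D$ for all $j$.*

*Proof.* Choose versions of $r_j=\mathrm dP_j/\mathrm d\overline P$ with values in $[1/R,R]$. By convexity of $H^2$,

$$\overline P\big((r_j-1)^2\big)\le4R\,H^2(P_j,\overline P)\le4R\mathsf D.$$

Let $\beta=\theta/6$ and $A_0=\{x:\sum_j|r_j(x)-1|>\beta n\}$. By the Jensen and Markov inequalities, $\overline P(A_0)\le4R\mathsf D/\beta^2$. This is at most $\beta$ when $\mathsf D$ is small. Define

$$\mathrm d\nu=z^{-1}\big(\mathbf 1_{A_0^c}+R^{-1}\mathbf 1_{A_0}\big)\,\mathrm d\overline P,$$

where the normalizing constant satisfies $0\le1-z\le\overline P(A_0)\le\beta\le1/6$.

On $A_0$ we have $1+u_j=zRr_j\in[5/6,R^2]$, so no entry is low. Off $A_0$ we have $1+u_j=zr_j$, so $|u_j|\le|r_j-1|+(1-z)$. There $\sum_j|u_j|\le2\beta n=\theta n/3$, and so at most $\theta n$ entries are low. This proves properties 1 and 2.

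For property 3, the inequality $\nu\le2\overline P$ gives $\nu(A_0)\le2\overline P(A_0)$ and

$$\nu(u_j^2)\le16R\mathsf D+(4+2L^2)\overline P(A_0).\qquad∎$$

### 4.3 Proof of part 2 of Theorem 1.2

We find $\delta_R>0$ such that (3) holds whenever $n\le N\le\delta_Rn/\mathsf D$. This suffices, because $\max\{n,\lfloor\delta_Rn/\mathsf D\rfloor\}\ge\delta_Rn/(2\mathsf D)$. (The case $\mathsf D=0$ is trivial.)

Set $\zeta=\theta^2/(4L^2)$ and $k_0=\lceil2/\zeta\rceil$. We will choose $\epsilon\le\theta/4$ and then $\delta\le\epsilon^2$, both depending only on $R$. The range of $N$ forces $\mathsf D\le\delta_R$. So for $\delta_R=\delta/C_R$, Lemma 4.3 applies and gives

$$N\nu(A_0)\le\delta n,\qquad N\nu(u_j^2)\le\delta n\quad(j\in[n]). \tag{11}$$

For $j\in[n]$, let $A_j=\{|u_j|>\epsilon\}$ and $\phi_j=u_j\mathbf 1_{A_j^c}$. Let $\mathcal G$ be the set of $x\in\mathcal X^N$ satisfying two conditions:

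- **(G1)** For every $T\subseteq[n]$ with $|T|\le k_0$, at most $(1+\eta)n$ coordinates of $x$ lie in $A_0\cup\bigcup_{j\in T}A_j$.
- **(G2)** For every $j\in[n]$, $|\sum_i\phi_j(x_i)|\le\zeta n$ and $\sum_i\phi_j(x_i)^2\le\zeta n$.

**Step 1: $F\ge(8L)^{-n}$ on $\mathcal G$.** Fix $x\in\mathcal G$, and start with $\mathcal C=\{i:x_i\in A_0\}$. As long as some $j$ has more than $\zeta n$ indices $i\notin\mathcal C$ with $x_i\in A_j$, choose one such $j$ and add those indices to $\mathcal C$.

After $k_0$ rounds we would have $|\mathcal C|>2n$, contradicting (G1). So the process stops earlier, and (G1) gives $|\mathcal C|\le(1+\eta)n$. When it stops, each $j$ satisfies

$$\Big|\sum_{i\notin\mathcal C}u_j(x_i)\Big|\le\zeta n+\epsilon|\mathcal C|+L\zeta n\le\theta n,\qquad \sum_{i\notin\mathcal C}u_j(x_i)^2\le(1+L^2)\zeta n\le\theta^2n.$$

Together with property 2 of Lemma 4.3, this shows that the columns outside $\mathcal C$ form a matrix $V$ with $\|V\|_\star\le\theta n$. Proposition 3.3 now applies.

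**Step 2: a second moment bound.** Let $g$ be as in (3). Put $S_j=\sum_iu_j(x_i)$ and $T_j=\sum_iu_j(x_i)^2$. Then $\|U(x)\|_\star\le\max_j\max\{nL,|S_j|,T_j\}$. By (8) with $s=1/(24L^2)$,

$$F^2\le s^{-2n}\Big(e^n+\sum_j\big(e^{4sS_j}+e^{-4sS_j}+e^{4sT_j}\big)\Big).$$

By (11), the functions $\pm4su_j$ and $4su_j^2$ satisfy the hypotheses of Lemma 4.1. Hence $\mathbb E_gF^2\le C_1^n$, where $C_1=4e^5(24L^2)^2$.

**Step 3: $\mathcal G$ has overwhelming probability.** Since $\nu u_j=0$, we have $|\nu\phi_j|\le\nu(u_j^2)/\epsilon$. As $\delta\le\epsilon^2$, Lemma 4.1 applies to $\pm\phi_j/(6\epsilon)$ and $\phi_j^2/(6\epsilon)$. By Markov's inequality and a union bound over $3n\le3^n$ events,

$$\Pr\nolimits_g\big(\text{(G2) fails}\big)\le\big(3e^{5-\zeta/(6\epsilon)}\big)^n.$$

Each set in (G1) has $\nu$-measure at most $\lambda n/N$, where $\lambda=\delta(1+k_0/\epsilon^2)$. There are at most $2^n$ such sets. If $\lambda\le1/2$, Lemma 4.2 gives

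$$\Pr\nolimits_g\big(\text{(G1) fails}\big)\le\big(8e^2(2\lambda)^\eta\big)^n.$$

Let $\tau=1/(C_1(16L)^2)$. Choose $\epsilon$ so that the first bound is at most $(\tau/2)^n$. Then choose $\delta$ so that the second is also at most $(\tau/2)^n$. This gives $\Pr_g(\mathcal G^c)\le\tau^n\le1/2$.

**Step 4: conclusion.** By Steps 1–3 and Cauchy–Schwarz,

$$\mathbb E_gF\ge(8L)^{-n}\Pr\nolimits_g(\mathcal G)-\big(\mathbb E_gF^2\cdot\Pr\nolimits_g(\mathcal G^c)\big)^{1/2}\ge\tfrac12(8L)^{-n}-(16L)^{-n}\ge0.$$

This proves (3). ∎

*Proof of Corollary 1.3.* By exchangeability, the law of $X$ is an average of the permutation mixtures of $P_{\vartheta_1},\dots,P_{\vartheta_n}$. Each of these has extension length at least $c_Rn/\mathsf D_{H^2}(\mathcal P)$, and the criterion of Lemma 2.2 is preserved under averaging. For the last claim, use the constant $c_R$ with $R=e$, and note that $\mathsf D_{H^2}(\mathcal P)\le(e^{\varepsilon/2}-1)^2\le\varepsilon^2$. ∎

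## 5 The upper bound via elementary symmetric polynomials

We first show that an elementary symmetric polynomial of even degree is positive unless its arguments are nearly centered, and is small when they are.

**Lemma 5.1.** *Let $k\in[n]$ be even, let $N\ge2n$, and let $y\in\mathbb R^N$. Put*

$$d=\frac1N\Big|\sum_iy_i\Big|,\qquad \ell=\frac1N\max\big\{\sqrt n\|y\|_2,\ n\|y\|_\infty\big\},\qquad \bar e_k(y)=\frac{e_k(y)}{\binom Nk}.$$

*If $d\ge4\ell$, then $\bar e_k(y)\ge(d/2)^k$. If $d\le4\ell$, then $|\bar e_k(y)|\le(16\ell)^k$.*

*Proof.* For the first claim, let $p_r=\sum_iy_i^r$. The case $y=0$ is trivial, and $k$ is even, so we may assume $p_1=Nd>0$. For $r\ge2$ we have $|p_r|\le(N\ell)^r/n^{r-1}$.

We show by induction on $h\le n$ that $he_h\ge\frac{p_1}2e_{h-1}>0$. The induction hypothesis gives $0<e_{h-r}\le(2n/p_1)^{r-1}e_{h-1}$ for $1\le r\le h$. Newton's identities then give

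$$he_h=\sum_{r=1}^h(-1)^{r-1}p_re_{h-r}\ge p_1e_{h-1}\Big(1-\frac12\sum_{r\ge2}(2\ell/d)^r\Big)\ge\frac{p_1}2e_{h-1}.$$

Hence $k!\,e_k\ge(Nd/2)^k$, which proves the first claim.

For the second claim, apply part 1 of Lemma 3.2 to the matrix with $n$ rows equal to $y$. Its norm is at most $4N\ell$, so $k!\,|e_k(y)|\le(8N\ell)^k$. Finally, $(N)_k\ge(N/2)^k$. ∎

**Proposition 5.2.** *Suppose that $\mathbb P_n$ is $N$-extendible, and put $\tau=n/N$. Let $|f|\le2$, $\overline Pf=0$ and $v=\overline P(f^2)$. Then, for a universal constant $C$,*

$$\max_j|P_jf|\le C(\sqrt{v\tau}+\tau).$$

*Proof.* Let $K=1000$. The claim is trivial if $\tau>K^{-2}$, so assume $\tau\le K^{-2}$. Let $(X_1,\dots,X_N)$ be an extension, and let $k$ be the even number in $\{n-1,n\}$. Put $a_j=P_jf$, so that $\sum_ja_j=0$, and define

$$\bar f=\frac1N\sum_if(X_i),\qquad s^2=\frac1N\sum_if(X_i)^2.$$

*Step 1: moments.* Since $\mathbb Ef(X_1)f(X_2)=-\sum_ja_j^2/(n(n-1))\le0$, we have $\mathbb E\bar f^2\le v/N$.

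For $r\le n$, Maclaurin's inequality for the numbers $P_j(f^2)$ gives $\mathbb E\prod_{i\le r}f(X_i)^2\le v^r$. Put $h=k/2$. A set of size $h$ has at most $\binom hrh^{h-r}$ partitions into $r$ blocks. Expanding the power and using $f^2\le4$, we get

$$\mathbb E(Ns^2)^h\le\sum_r\binom hr(4h)^{h-r}(Nv)^r\le(Nv+2n)^h.$$

Thus $(\mathbb Es^k)^{1/k}\le\sqrt{v+2\tau}$.

*Step 2: a zero-free region.* Fix a real $x$ with $|x|\ge K(\sqrt{v\tau}+\tau)$, and apply Lemma 5.1 to $y_i=x-f(X_i)$. We have

$$\ell\le\max\{\sqrt\tau(|x|+s),\ \tau(|x|+2)\}\le\sqrt\tau\,s+3|x|/K,$$

so $(\mathbb E\ell^k)^{1/k}\le5|x|/K$. By Markov's inequality, with probability at least $1/2$ we have both $\ell\le|x|/8$ and $|\bar f|\le|x|/2$. On this event $d\ge|x|/2\ge4\ell$. In all cases $\bar e_k(y)\ge-(16\ell)^k$. Therefore

$$\mathbb E\bar e_k(y)\ge\tfrac12(|x|/4)^k-(80|x|/K)^k>0. \tag{12}$$

*Step 3: locating the roots.* By exchangeability, $\mathbb E\bar e_k(y)=\mathbb E\prod_{i\le k}(x-f(X_i))$. Let $p(x)=\prod_j(x-a_j)$. This expectation equals $p(x)$ when $n$ is even, and $p'(x)/n$ when $n$ is odd. For even $n$, (12) gives $|a_j|\le K(\sqrt{v\tau}+\tau)$ for all $j$.

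For odd $n\ge3$, replace $f$ by $-f$ if necessary and relabel so that $a_1\ge\dots\ge a_n$ and $a_1=\max_j|a_j|$. Then $a_2\ge-a_1/(n-1)\ge-a_1/2$. We claim that $p'$ has a root in $[(a_1+a_2)/2,\,a_1]$. This is clear if $a_1=a_2$. Otherwise, $p'/p$ is nonnegative at the left endpoint and tends to $-\infty$ at the right endpoint. This root is at least $a_1/4$, so (12) gives $a_1\le4K(\sqrt{v\tau}+\tau)$. ∎

*Proof of part 1 of Theorem 1.2.* Suppose that $\mathbb P_n$ is $N$-extendible, and fix $j$. Put

$$f_0=\frac{\mathrm dP_j-\mathrm d\overline P}{\mathrm dP_j+\mathrm d\overline P},\qquad f=f_0-\overline Pf_0,\qquad \Delta=2\,\mathsf{LC}(P_j,\overline P).$$

Then $P_jf=\Delta$ and $v\le\overline P(f_0^2)\le\Delta$. Proposition 5.2 gives $\Delta\le C(\sqrt{\Delta\tau}+\tau)$, so $H^2(P_j,\overline P)\le\Delta=O(\tau)$. By the triangle inequality, $\mathsf D\le4\max_jH^2(P_j,\overline P)=O(n/N)$. ∎

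## 6 Discussion

**Dependence on $R$.** We have not optimized $c_R$. Part 1 of Theorem 1.4, applied to $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(p/R)$ with $p\to0$ and $n\to\infty$, shows that necessarily $c_R=O(1/R)$. We do not know whether this order is attainable.

**The threshold for general families.** Consider the supremum of those $R$ for which every $R$-bounded permutation mixture admits linearly many further coordinates. Theorem 1.5 places it in $[2,\,3+2\sqrt2]$, and identifies it exactly only for two-component families.

**Unbounded likelihood ratios.** In the Gaussian example we have proved only the upper bound (2). It remains open whether order $\mu^{-2}$ further coordinates are always possible for small $\mu$.

## Appendix A. Deferred proofs

### A.1 Proof of Theorem 1.4

Let $(X_1,\dots,X_{n+m})$ be an exchangeable extension of $\mathbb P_n$. Both parts use the fact that conditioning on an event determined by some of the coordinates leaves the others exchangeable.

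*Part 1.* Write $\gamma=\gamma(Q,P)$. Choose $A$ with $P(A)>0$ and $\gamma':=Q(A)/P(A)\le\gamma+1/n$. Put $k=\min\{n,\lceil\gamma n\rceil+2\}$, and condition on $X_{k+1},\dots,X_n\in A$.

Under $\mathbb P_n$, the conditional probability that the component $Q$ occupies one of the first $k$ positions is

$$\omega=\frac k{k+(n-k)\gamma'}\ge\frac12.$$

So the conditional law of $(X_1,\dots,X_k)$ is the permutation mixture of $(Q',P,\dots,P)$, where $Q'=\omega Q+(1-\omega)P$. This law is $(k+m)$-extendible. Since $P+Q'\le2(P+Q)$,

$$H^2(P,Q')\ge\mathsf{LC}(P,Q')\ge\frac{\omega^2}2\mathsf{LC}(P,Q)\ge\frac1{16}H^2(P,Q).$$

Part 1 of Theorem 1.2 gives $m\le16Ck/H^2(P,Q)$. The claim follows because $k\le\gamma n+3$.

*Part 2.* Suppose that $Q$ occurs $k$ times, where $1\le k\le n-1$. Choose sets $A,B$ with $Q(A),P(B)>0$ such that $P(A)/Q(A)$ and $Q(B)/P(B)$ are at most $\epsilon<1$. Among $X_3,\dots,X_n$, condition the first $k-1$ to lie in $A$ and the other $n-k-1$ to lie in $B$.

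Consider the assignment that gives $Q$ to the first group and $P$ to the second. Relative to it, every other assignment of components to these positions has likelihood at most $\epsilon$. Hence, as $\epsilon\to0$, the conditional law of $(X_1,X_2)$ tends to $\frac12(P\otimes Q+Q\otimes P)$ in total variation.

Put $f=(\mathrm dP-\mathrm dQ)/(\mathrm dP+\mathrm dQ)$ and $\lambda=\mathsf{LC}(P,Q)$. Then $Pf=-Qf=\lambda$ and $\frac12(P+Q)(f^2)=\lambda$. The $m+2$ unconditioned coordinates are exchangeable. Squaring the sum of $f$ over them gives, under the conditional law,

$$\mathbb Ef(X_1)^2+(m+1)\,\mathbb Ef(X_1)f(X_2)\ge0.$$

Letting $\epsilon\to0$ yields $\lambda-(m+1)\lambda^2\ge0$, as claimed.

For the Gaussian pair, half-lines show that $\gamma(P,Q)=\gamma(Q,P)=0$. By Cauchy–Schwarz,

$$4\mu^2=\Big(\int x\,(\mathrm dP-\mathrm dQ)\Big)^2\le2\lambda\int x^2\,(\mathrm dP+\mathrm dQ)=4\lambda(1+\mu^2).$$

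Thus $1/\lambda-1\le\mu^{-2}$. ∎

### A.2 Proof of Theorem 1.5

*Part 1.* We may assume $R>1$. We show that $F$ itself is nonnegative for $N=n+m$, where $1\le m\le c'_Rn$. In the two-component case, let $\nu$ be a component that occurs at least $n/2$ times. In the case $R<2$, let $\nu=\overline P$. In both cases the numbers $w_j$ of Lemma 3.1 lie in $[1/R,R]$. By that lemma, with $V$ empty, it suffices to prove that

$$\int_0^1mt^{m-1}\Psi(t)\,\mathrm dt\ge0,\qquad \Psi(t)=\prod_j(1-t/w_j).$$

For $t\le1/R$ we have $\Psi(t)\ge0$. We claim that $|\Psi(t)|\le\omega^{n/2}$ on $[1/R,1]$, for some $\omega\in(0,1)$ depending only on $R$.

If $R<2$, every factor is at most $\omega=\max\{1-R^{-2},R-1\}$ in absolute value. In the two-component case, let $k\le n/2$ be the number of components different from $\nu$. The other $n-k$ factors equal $1-t$. Pairing $k$ of them with the remaining factors gives

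$$|\Psi(t)|\le(1-t)^{n-2k}\big[(1-t)\max\{1,tR-1\}\big]^k\le\omega^{n-k},\qquad \omega=\max\Big\{1-\frac1R,\ \frac{(R-1)^2}{4R}\Big\}.$$

Here $\omega<1$ exactly when $R<3+2\sqrt2$. This proves the claim.

Choose $t_1\in(0,1/(2R)]$ with $e^{-2Rt_1}\ge\omega^{1/4}$, so that $\Psi\ge\omega^{n/4}$ on $[0,t_1]$. The integral is then at least $t_1^m\omega^{n/4}-\omega^{n/2}$. This is nonnegative when $m\le n\log(1/\omega)/(4\log(1/t_1))$.

*Part 2.* Put $\rho=(R-1)/(R+1)>1/\sqrt2$ and $k=\lfloor n/2\rfloor$. Write $P_j=\mathrm{Bern}(p_j)$, so that $2p_j-1=\pm\rho$. Let $b_r$ be the $\mathbb P_n$-probability of a fixed string with $r$ ones.

Suppose that an extension to length $n+1$ exists, and let $b'_r\ge0$ be its corresponding probabilities. Then $b_r=b'_r+b'_{r+1}$, and therefore

$$\Big|\sum_{r=0}^n(-1)^rb_r\Big|=|b'_0+(-1)^nb'_{n+1}|\le b_0+b_n=2^{1-n}(1-\rho^2)^k. \tag{13}$$

On the other hand, the identity $\binom nr^{-1}=(n+1)\int_0^1t^r(1-t)^{n-r}\,\mathrm dt$ gives

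$$\sum_{r=0}^n(-1)^rb_r=(n+1)\int_0^1\sum_{r=0}^n\binom nrb_r(-t)^r(1-t)^{n-r}\,\mathrm dt=(n+1)\int_0^1\prod_j(1-p_j-t)\,\mathrm dt.$$

Substituting $s=1-2t$, the absolute value of the right side is

$$(n+1)\,2^{-n}\rho^{\,n-2k}\,\Big|\int_0^1(s^2-\rho^2)^k\,\mathrm ds\Big|.$$

Since $\rho^2>1/2$, there is $s_0>0$ with $\rho^2-s_0^2>1-\rho^2$. Splitting the last integral at $s=\rho$ shows that its absolute value is at least $s_0(\rho^2-s_0^2)^k-(1-\rho^2)^k$. For large $n$, this contradicts (13). ∎

## References

[AH11] P. Austrin and J. Håstad. Randomly supported independence and resistance. *SIAM J. Comput.* 40(1):1–27, 2011.

[Ald85] D. Aldous. Exchangeability and related topics. In *École d'Été de Probabilités de Saint-Flour XIII*, Lecture Notes in Math. 1117. Springer, 1985.

[DF80] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8(4):745–764, 1980.

[GK71] C. Gruber and H. Kunz. General properties of polymer systems. *Comm. Math. Phys.* 22:133–161, 1971.

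[GY14] P. Gopalan and A. Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomials. *Electronic Colloquium on Computational Complexity* 21, 2014.

[HNW26a] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. *Ann. Statist.* 54(3):1594–1621, 2026. arXiv:2408.09341.

[HNW26b] Y. Han and J. Niles-Weed. Elementary symmetric polynomial inequalities for centered vectors and matrices. arXiv:2607.23836, 2026.

[KY19] T. Konstantopoulos and L. Yuan. On the extendibility of finitely exchangeable probability measures. *Trans. Amer. Math. Soc.* 371:7067–7092, 2019.

[LH25] Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.

[LST07] T. M. Liggett, J. E. Steif and B. Tóth. Statistical mechanical systems on complete graphs, infinite exchangeability, finite extensions and a discrete finite moment problem. *Ann. Probab.* 35(3):867–914, 2007.

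[SS05] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118:1151–1261, 2005.

[Tao23] T. Tao. A Maclaurin type inequality. arXiv:2310.05328, 2023.
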